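# Identical Pairwise Potentials Suffice: Collapsing the Hierarchy of Invariant Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The inference capacity of graph neural networks has been measured against a hierarchy of invariant Markov random fields (MRFs), graded by clique order and by how much graph structure the potentials can see. We ask whether the higher levels express anything that the lowest cannot, once latent states may be added. They do not. On any finite family of connected graphs, one node potential and one edge potential, repeated everywhere, approximate the joint posterior of any invariant MRF of any order. No nodes or edges are added. We then determine how much symmetry such a field can break. It can approximate every automorphism-invariant distribution if and only if the graph has no reflection across a vertex cut. On an arbitrary connected graph, it can concentrate on the orbit of a labeling if and only if folding along these reflections preserves that orbit. Thus reflection positivity is the only obstruction.

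## 1 INTRODUCTION

Graphical models are a common reference point for understanding graph neural networks (GNNs). The simplest models place the same potential on every node and the same potential on every edge (Dai et al., 2016). Richer ones compute their potentials from the graph (Qu et al., 2022) or use larger cliques. Xu & Zou (2024) organized these choices into a hierarchy with two parameters: the Weisfeiler-Lehman (WL) dimension $k$ available to the potentials, and the clique order $\ell$. They then located many GNN architectures in it.

Their Theorem 2 shows that the lowest level is already strong: its exact marginals separate any two non-isomorphic nodes of connected graphs. Separating two nodes, however, is much less than producing a prescribed joint distribution. This leaves a basic question about the hierarchy itself: *which posteriors can be expressed with identical pairwise potentials and a large enough latent space?*

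The usual reduction to pairwise models does not answer this question. It stores the configuration of each clique in a new node, or in a chosen member of the clique. New nodes change the graph, and an invariant model may be unable to make the choice. Nevertheless, we prove that both parameters collapse: every invariant MRF is a limit of hidden pairwise MRFs with identical potentials on the same graph (Theorem 6).

The second part of the paper studies the limits of the resulting class. A sample from an invariant distribution can be asymmetric, as when one node is elected leader. The Cauchy–Schwarz inequality prevents this when the graph has a suitable mirror symmetry, and we prove the converse (Theorems 9 and 10). For example, identical pairwise potentials can number the nodes of a 7-cycle consecutively with probability arbitrarily close to one. No invariant MRF can do so on a 6-cycle.

## 2 BACKGROUND

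Graphs $G=(V,E,x)$ are finite, simple and **connected**, and $n=|V|$. They carry node features $x_v$ and edge features $x_{uv}$, which may be constant. Isomorphisms preserve features. We write $N(v)$ for the neighbors of $v$. Cliques are nonempty and need not be maximal.

Let $\Gamma$ be the automorphism group of $G$, with node orbits $\Gamma v$ and stabilizers $\Gamma_v$. A *labeling* is a map $c:V\to Y$ into a finite set, and its orbit is $c\Gamma=\{c\circ g: g\in\Gamma\}$. A distribution on $Y^V$ is *invariant* if it is constant on each orbit.

**Reflections and folds.** We use the cut involutions and folding maps of Conlon & Lee (2017), in the following form.

**Definition 1.** A *reflection* of $G$ is an involution $\iota\in\Gamma$ together with a partition $V=L\sqcup B\sqcup R$ such that $B$ is the set of nodes fixed by $\iota$, $\iota(L)=R\neq\emptyset$, and no edge joins $L$ to $R$. Its two *folds* are the maps $f_L,f_R:V\to V$. The fold $f_L$ equals $\iota$ on $R$ and is the identity elsewhere, and $f_R$ is defined symmetrically.

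A fold sends edges to edges and keeps each node in its orbit. The conjugate of a fold by an automorphism is again a fold.

## 3 INVARIANT FIELDS WITH LATENT STATES

### 3.1 THE FORMULATION

A *field* on $G$ has a finite state space $\Omega$ and, for each clique $C$, a potential $\Psi_C:\Omega^V\to[0,\infty)$ that depends only on $z_C$. Its *weight* is

$$w(z)=\prod_C\Psi_C(z),$$

and its *law* is proportional to $w$, provided $w\not\equiv0$. The field is *positive* if all its potentials are positive. It has *order* $\ell$ if $\Psi_C\equiv1$ whenever $|C|>\ell$. *Pairwise* means order 2.

**Definition 2.** A field is *invariant* if $\Psi_{gC}(z)=\Psi_C(z\circ g)$ for all $g\in\Gamma$ and all $C$. It is *tied* if

$$\Psi_v(z)=a(x_v,z_v),\qquad \Psi_{uv}(z)=W(x_{uv};z_u,z_v),\qquad \Psi_C(z)=W_{|C|}(z_C)\quad(|C|\ge3),$$

where $W,W_3,W_4,\dots$ are symmetric in their state arguments.

A tied field is invariant, and the same tables define it on many graphs at once. For every $k$ and $\ell$, the posterior $p(\mathbf Z\mid\mathbf X)$ of a finite-state model in the hierarchy of Xu & Zou is the law of an invariant field. Tied pairwise fields lie in the lowest level.

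### 3.2 WHAT A FIELD EXPRESSES

A *readout* is a map $\rho:\Omega\to Y$ applied at every node. The *output law* is the distribution of $\rho\circ z$.

**Definition 3.** A distribution on $Y^V$ is *representable* if it is a limit of output laws of invariant fields on $G$. A labeling $c$ is *attainable* if the uniform distribution on $c\Gamma$ is representable.

The label set $Y$ is fixed in this limit, while $\Omega$ may grow.

**Problem setup.** We answer three questions.

- Do structure-dependent potentials give more output laws than tied ones?
- Do large cliques give more output laws than edges?
- Which labelings are attainable, and when is every invariant distribution representable?

## 4 COLLAPSING THE HIERARCHY

### 4.1 ON THE DISCRIMINATING POWER OF POTENTIALS

We first remove the dependence on graph structure while keeping the order fixed.

**Proposition 4.** *Let $\ell\ge2$, and let $\mathcal G$ be a finite set of pairwise non-isomorphic graphs. Give each $G\in\mathcal G$ a positive invariant field of order $\ell$ on a common state space $\Omega$. There is a sequence of positive tied fields of order $\ell$, with readouts into $\Omega$, whose output laws converge to the given law on every $G\in\mathcal G$.*

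*Remark.* The marginals of a suitable auxiliary tied field identify the position of each clique in its graph. We couple the original variables weakly to many copies of this field. In the limit they feel only the average of the coupling, which we can prescribe.

### 4.2 ON THE ORDER OF CLIQUES

**Proposition 5.** *Every representable distribution is a limit of output laws of invariant pairwise fields on the same graph.*

*Remark.* Nodes draw random identifiers, and every possible set of identifiers gets its own auxiliary field. A small clique uses the copy bearing its identifiers to pass its state to its common neighbors, who then interact along ordinary edges. Unused copies contribute only a constant. Identifier collisions cannot always be forbidden, but their total weight tends to zero.

These propositions give our first main result.

**Theorem 6.** *Let $\mathcal G$ be a finite set of pairwise non-isomorphic graphs, and let $\nu_G$ be a representable distribution on $Y^{V(G)}$ for each $G\in\mathcal G$. For every $\epsilon>0$, there are one positive tied pairwise field and one readout whose output law is within total variation distance $\epsilon$ of $\nu_G$ on every $G\in\mathcal G$.*

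Already for fields of order one, this strengthens node separation to universal approximation.

**Corollary 7.** *Fix finite feature sets. Let $q(G,v)$ be any distribution on $Y$ that depends only on the isomorphism type of $(G,v)$. For all $n$ and $\epsilon>0$, one tied pairwise field and readout have node marginals within $\epsilon$ of $q$ on all graphs with at most $n$ nodes.*

*Remark.* Belief propagation on these fields is still bounded by 1-WL (Xu & Zou, 2024, Theorem 3). Raising $k$ or $\ell$ can therefore help an approximate inference method, although it adds no exact posteriors in the limit.

## 5 THE LIMITS OF SYMMETRY BREAKING

By Theorem 6, each result in this section holds equally for tied pairwise fields and for arbitrary invariant fields.

### 5.1 ATTAINABLE LABELINGS

We begin with the classical obstruction, a form of reflection positivity.

**Lemma 8.** *For every representable $\nu$, every reflection and every labeling $c$,*

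$$\nu(c)^2\le\nu(c\circ f_L)\,\nu(c\circ f_R).$$

Our second main result says that there is no other obstruction to attaining a labeling.

**Theorem 9.** *A labeling $c$ is attainable if and only if $c\circ f\in c\Gamma$ for every fold $f$.*

*Remark.* The proof is by induction on $|\Gamma|$. Marking a node reduces the symmetry, so a field on the marked graph can tell certain neighbors of that node apart. Random identifiers let us run such a field at all nodes simultaneously. If these local distinctions fail to combine into a global one, the failure exhibits a reflection.

### 5.2 UNIVERSALITY

**Theorem 10.** *The following are equivalent.*

1. *Every invariant distribution, on every finite label set, is representable on $G$.*
2. *The distribution that labels one uniformly random node $1$ and all other nodes $0$ is representable on $G$.*
3. *$G$ has no reflection.*

### 5.3 PHANTOM NODES AND PHANTOM EDGES

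Xu & Zou introduced two graph augmentations. A *phantom node* is a new, specially tagged node joined to the members of a clique. A *phantom edge* is a new, specially tagged edge. The two have very different effects on exact posteriors.

**Corollary 11.** *(a) Add phantom nodes for any $\Gamma$-invariant set of cliques. The restriction to $V$ of any distribution representable on the new graph is already representable on $G$.*

*(b) Add phantom edges between all pairs at distance two. Every invariant distribution on labelings of $G$ is representable on the new graph.*

## 6 EXAMPLES

We take constant features throughout.

**Graphs without reflections.** Complete graphs, odd cycles and paths with an even number of nodes have no reflection. In each case, the nodes moved by a nontrivial involution induce a connected subgraph. Tied pairwise fields therefore approximate all invariant distributions on these graphs.

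**Graphs with many reflections.** In even cycles, hypercubes and complete bipartite graphs, any two nodes at distance two are exchanged by a reflection. Repeated folding thus maps the graph onto one edge. Since folds preserve the two sides of the bipartition, Theorem 9 shows that the attainable labelings are exactly those constant on each side. In particular, the pattern $abcabc$ is not attainable on $C_6$, whereas $abcabcabc$ is attainable on $C_9$.

## 7 CONCLUSION

With unrestricted finite latent spaces, identical pairwise potentials approximate the entire hierarchy of invariant MRFs. Reflections determine which labelings are attainable and on which graphs these models are universal.

Our latent spaces are very large, and we make no claim of efficiency. Connectivity is needed, because the law of a tied field on one component cannot depend on another component. For graphs with reflections, we leave open a description of all representable distributions by explicit inequalities.

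# Appendix

## A EXTENDED RELATED WORKS

**Universality of hidden fields.** The closest approximation theorem we know is that of Künsch et al. (1995): hidden nearest-neighbor fields are dense among essentially all finite-state stationary fields on a lattice. The symmetries there are translations. We treat arbitrary finite graphs with their full automorphism groups, where density can fail, and Theorem 10 says exactly when it does.

**Reductions to pairwise models.** Standard reductions (Wainwright & Jordan, 2008; Eaton & Ghahramani, 2013) and universal spin models (De las Cuevas & Cubitt, 2016) may change the graph and choose parameters separately at each location. Theorem 6 does neither.

**Homomorphism counts.** Lemma 12 is a version of the theorem of Lovász (1967) that homomorphism counts determine a graph. Its single-node case corresponds to Theorem 2 of Xu & Zou (2024). We include a proof for completeness.

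**Reflection positivity.** Lemma 8 is standard (Fröhlich et al., 1978; Freedman et al., 2007). Conlon & Lee (2017) iterate folds to prove Hölder-type inequalities. Král' et al. (2019) and Sidorenko (2020) derive necessary conditions for such inequalities by local perturbation, and their arguments suggested our use of a marked node.

**Random identifiers.** These are a classical tool in anonymous networks (Itai & Rodeh, 1990). In an MRF the other potentials reweight the identifiers and may favor collisions. Lemma 13 keeps this effect bounded as the number of identifiers grows.

## B TOOLS FOR THE PROOFS

### B.1 UNNORMALIZED OUTPUTS

Let $\mathcal C_\ell(G)$ consist of the functions $F:Y^V\to[0,\infty)$, for any finite $Y$, that are pointwise limits of functions

$$y\longmapsto\sum_{\xi\in\Xi^V}w(y,\xi). \tag{1}$$

Here $w$ is the weight of an invariant field of order $\ell$ on $Y\times\Xi$, and $\Xi$ may vary along the sequence. Write $\mathcal C(G)$ when the order is unrestricted.

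Each class is closed under the following operations:

- pointwise limits;
- products, by using separate latent coordinates;
- multiplication by a constant $\lambda\ge0$, by putting $\lambda^{1/n}$ on each node;
- adding an unused coordinate to the labels, or summing out a coordinate;
- applying a readout $\rho$, by multiplying by $\prod_v\mathbf 1[y'_v=\rho(y_v)]$ and summing out $y$.

Its members are constant on $\Gamma$-orbits. A distribution lies in $\mathcal C_\ell(G)$ exactly when it is a limit of output laws of invariant fields of order $\ell$.

### B.2 SEPARATION

**Lemma 12.** *For every finite set $\mathcal G$ of graphs there is a positive tied pairwise field with the following properties.*

*(a) Non-isomorphic members of $\mathcal G$ have different partition functions.*

*(b) For each $j\ge1$, non-isomorphic pairs $(G,\bar v)$, where $G\in\mathcal G$ and $\bar v$ is a tuple of $j$ distinct nodes, have different marginal laws at $\bar v$.*

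*Proof.* Use the state space $\{\star\}\sqcup\bigsqcup_{G\in\mathcal G}V(G)$, and regard the entries of $a$ and $W$ as variables. After denominators are cleared, each unwanted equality is a system of polynomial equations. Finitely many nonzero polynomials are simultaneously nonzero at some positive point. It therefore suffices to show that none of the equalities holds identically.

Set $a(x,\star)=W(x;\star,\star)=1$. For nodes $s,t$ of the disjoint union, set

$$W(x;\star,s)=0,\qquad a(x,s)=\lambda_s\mathbf 1[x=x_s],\qquad W(x;s,t)=\mathbf 1[st\text{ is an edge with feature }x].$$

By connectivity, a configuration $\xi$ of nonzero weight is either constantly $\star$ or a feature-preserving homomorphism into the disjoint union. Let $P_{G,\bar v}(\bar s)$ be the total weight of the homomorphisms sending $\bar v$ to $\bar s$. For the empty tuple, this is the partition function minus one. For $j\ge1$, it equals

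$$\Pr(\xi_{\bar v}=\bar s)\,/\,\Pr(\xi_{\bar v}=(\star,\dots,\star)).$$

An identity of the unwanted kind would thus give $P_{G,\bar v}=P_{H,\bar u}$ as polynomials in $\lambda$. Take $\bar s=\bar v$ and compare coefficients of $\prod_{s\in V(G)}\lambda_s$. We obtain a bijective homomorphism $H\to G$ sending $\bar u$ to $\bar v$. By symmetry there is also a bijective homomorphism $G\to H$. The edge counts therefore agree, and the first map is an isomorphism. $\square$

### B.3 PRIVATE COPIES OF A FIELD

The next lemma gives each clique its own independent copy of an auxiliary field.

**Lemma 13.** *Let $j\ge1$, and let $\mu$ be the law of a positive invariant pairwise field on $G$ with state space $\Xi$. For each clique $S$ of size $j$, let*

$$H_S(z,\xi)=\prod_{C\supseteq S,\ |C|\le j+1}h_{S,C}(z,\xi),$$

*where $C$ ranges over cliques. Suppose that $h_{S,C}\ge0$ depends only on $(z_C,\xi_C)$, and that $h_{gS,gC}(z,\xi)=h_{S,C}(z\circ g,\xi\circ g)$ for all $g\in\Gamma$. Then*

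$$F(z)=\prod_{|S|=j}\mathbb E_{\xi\sim\mu}H_S(z,\xi)$$

*belongs to $\mathcal C_{j+1}(G)$.*

*Proof.* Fix an integer $M\ge\max(n,j)$. Give node $v$ an identifier $s_v\in\{1,\dots,M\}$. Also give it a state $\xi^t_v\in\Xi$ for every $j$-subset $t$ of $\{1,\dots,M\}$. Consider the weight

$$M^{-n}\prod_t\mu(\xi^t)\prod_{S:\ |s(S)|=j}H_S\big(z,\xi^{s(S)}\big).$$

The factor $h_{S,C}(z,\xi^{s(S)})$ can be evaluated from the states on $C$, because $S\subseteq C$. By the assumed equivariance, this is the weight of an invariant field of order $j+1$.

Fix $s$ and sum over all the $\xi^t$. If $s$ is injective, different cliques $S$ use different copies, so the sum is $M^{-n}F(z)$. For any $s$, the sum is at most $M^{-n}A$, where

$$A=\prod_S\max(1,\|H_S\|_\infty).$$

This bound holds because each $\mu$ has total mass one, and $A$ does not depend on $M$. The fraction of non-injective maps $s$ is at most $n^2/M$. Summing over $s$ and letting $M\to\infty$ gives $F$. $\square$

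## C PROOF W.R.T. THE COLLAPSE

### C.1 PROOF OF PROPOSITION 4

Take the field from Lemma 12. Fix $j\le\ell$, and let $p_\tau$ be its marginal law on an ordered $j$-clique $(G,\bar v)$ of isomorphism type $\tau$. These laws are distinct. Hence for $\tau\ne\tau'$ there is a real function with mean $1$ under $p_\tau$ and mean $0$ under $p_{\tau'}$. For fixed $\tau$, multiply these functions over all $\tau'\neq\tau$, evaluating each on a separate independent copy of the field.

Finitely many independent copies again form a positive tied pairwise field. Call its state space $\Xi$ and its law $\mu_G$. For all $j\le\ell$ we have obtained functions $d_\tau:\Xi^j\to\mathbb R$ such that

$$\mathbb E_{\mu_G}\,d_\tau(\xi_{\bar v})=\mathbf 1[(G,\bar v)\text{ has type }\tau]$$

for every ordered $j$-clique $\bar v$.

Suppose $\bar v$ orders the clique $C$ and has type $\tau$. Let $U_\tau(\omega)$ be the value of $\log\Psi_C$ when $z_{\bar v}=\omega$. This is well defined because the given fields are invariant and the members of $\mathcal G$ are non-isomorphic. Put

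$$h_j(\omega,\eta)=\frac1{j!}\sum_{\pi\in S_j}\sum_\tau U_\tau(\omega\circ\pi)\,d_\tau(\eta\circ\pi).$$

This is a symmetric function on $(\Omega\times\Xi)^j$. For every clique $C$ of size $j$ in every $G\in\mathcal G$,

$$\mathbb E_{\mu_G}\,h_j(z_C,\xi_C)=\log\Psi_C(z).$$

Write $H(z,\xi)=\sum_{|C|\le\ell}h_{|C|}(z_C,\xi_C)$. On the state space $\Omega\times\Xi^m$, the weight

$$\prod_{i=1}^m\mu_G(\xi^i)\,e^{H(z,\xi^i)/m}$$

is, up to a normalizing constant, that of a positive tied field of order $\ell$. Its tables do not depend on $G$. Summing out $\xi^1,\dots,\xi^m$ gives

$$\big(\mathbb E_{\mu_G}e^{H(z,\xi)/m}\big)^m=\Big(1+\frac1m\sum_C\log\Psi_C(z)+O(m^{-2})\Big)^m\longrightarrow\prod_C\Psi_C(z).$$

The readout is the projection to $\Omega$. $\square$

### C.2 PROOF OF PROPOSITION 5

We show that $\mathcal C_\ell(G)=\mathcal C_{\ell-1}(G)$ for every $\ell\ge3$.

Any invariant weight of order $\ell$ is a limit of positive ones. By Proposition 4 and the closure properties, it suffices to treat positive tied weights of order $\ell$. The potentials on smaller cliques already form a weight of order $\ell-1$. It remains to show that $\mathcal C_{\ell-1}(G)$ contains

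$$T(z)=\exp\Big(\binom\ell2\sum_{|C|=\ell}U(z_C)\Big)$$

for every symmetric $U:\Omega^\ell\to\mathbb R$.

Let $j=\ell-2$, let $\mathcal D$ be the set of multisets of size $j$ from $\Omega$, and let $\Xi=\mathcal D\times\Omega\times\{\pm1\}$. Define the symmetric function

$$J\big((d,\omega,\sigma),(d',\omega',\sigma')\big)=\sigma\sigma'\,\mathbf 1[d=d']\,U(d,\omega,\omega').$$

Put $Q(\xi)=\sum_{uv\in E}J(\xi_u,\xi_v)$. Let $\mu_m\propto e^{Q/m}$, which is the law of a positive tied pairwise field.

For a $j$-clique $S$, let $N(S)$ be its set of common neighbors, and regard $z_S$ as a multiset. Set

$$H_S(z,\xi)=\prod_{u\in N(S)}|\Xi|\cdot\mathbf 1[\xi_u=(z_S,z_u,+1)].$$

The factor for $u$ depends only on the clique $S\cup\{u\}$. Lemma 13 therefore gives

$$F_m(z):=\prod_{|S|=j}\mathbb E_{\mu_m}H_S(z,\xi)\ \in\ \mathcal C_{\ell-1}(G).$$

Let $\mathbb E_0$ denote expectation over uniform $\xi\in\Xi^V$. Relative to this measure, $H_S$ is a probability density. It fixes the states on $N(S)$ and leaves all other states independent and uniform. An edge with an unfixed endpoint contributes zero to the mean of $Q$, because that endpoint has a uniform sign. For the same reason $\mathbb E_0Q=0$. Hence

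$$\mathbb E_{\mu_m}H_S=\frac{\mathbb E_0[H_Se^{Q/m}]}{\mathbb E_0[e^{Q/m}]}=1+\frac1m\sum_{\substack{uv\in E\\u,v\in N(S)}}U(z_S,z_u,z_v)+O(m^{-2}).$$

Each $\ell$-clique has exactly $\binom\ell2$ decompositions as $S\cup\{u,v\}$. Thus $F_m^{\,m}\to T$. Closure under products and limits gives $T\in\mathcal C_{\ell-1}(G)$. $\square$

### C.3 PROOF OF THEOREM 6 AND COROLLARY 7

By Proposition 5, approximate each $\nu_G$ within $\epsilon/3$ using an invariant pairwise field. Place all these fields on the disjoint union of their state spaces, giving foreign states node weight zero. Their readouts combine into one map.

Add a small positive constant to every node and edge potential. This preserves invariance and changes each output law by at most $\epsilon/3$. Finally, apply Proposition 4 with $\ell=2$ and error $\epsilon/3$, and compose the readouts.

For the corollary, take one graph from each isomorphism class. Apply the theorem to the invariant fields of order one given by $\Omega=Y$ and $\Psi_v(z)=q(G,v)(z_v)$. $\square$

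## D PROOF W.R.T. SYMMETRY BREAKING

Let $\mathcal M(G)$ be the set of all compositions of automorphisms and folds. Each of its members sends edges to edges and keeps every node in its $\Gamma$-orbit.

### D.1 PROOF OF LEMMA 8

We prove the inequality for every $F\in\mathcal C(G)$. By continuity, we may assume that $F$ has the form (1).

Fix the labels $c|_B$. Let $\alpha(\xi_B)\ge0$ be the product of the potentials on cliques inside $B$. For $t\in Y^L$, let $A(t,\xi_B)$ be the product of the potentials on cliques meeting $L$, evaluated with labels $t$ on $L$ and summed over $\xi_L$.

No clique meets both $L$ and $R$, and $\iota$ exchanges the cliques meeting these two sets. By invariance,

$$F(c)=\sum_{\xi_B}\alpha(\xi_B)\,A(c|_L,\xi_B)\,A\big((c\circ\iota)|_L,\xi_B\big).$$

Replacing $c$ by $c\circ f_L$ makes both factors $A$ equal to the first one. Replacing $c$ by $c\circ f_R$ makes both equal to the second. The Cauchy–Schwarz inequality finishes the proof. $\square$

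In particular, for $F\in\mathcal C(G)$ and $\varphi\in\mathcal M(G)$,

$$F(c)>0\quad\Longrightarrow\quad F(c\circ\varphi)>0. \tag{2}$$

### D.2 SELECTING AN ORBIT

**Lemma 14.** *If $F\in\mathcal C(G)$ is nonzero, then some labeling $c$ with $F(c)>0$ is attainable.*

*Proof.* For $c\in Y^V$, let $G_c$ be $G$ with node features $(x_v,c_v)$. The graphs $G_c$ and $G_{c'}$ are isomorphic exactly when $c'\in c\Gamma$. Apply Lemma 12(a) to these graphs, and let $Z(c)$ be the resulting partition function of $G_c$. Then $Z$ is positive, has the form (1), and takes different values on different orbits.

Let $Z_*$ be the maximum of $Z$ on the support of $F$. As $m\to\infty$, the functions $F\cdot(Z/Z_*)^m\in\mathcal C(G)$ converge to a positive multiple of the indicator of one orbit in that support. $\square$

### D.3 REMOVING A MARKED NODE

Let $G^v$ be $G$ with the feature of $v$ replaced by a new symbol $\mathsf{root}$. Its automorphism group is $\Gamma_v$, and $\mathcal M(G^v)\subseteq\mathcal M(G)$. From now on we also use $V$ itself as a label set.

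**Lemma 15.** *Suppose $b:V\to Y$ is attainable on $G^v$. There is a function $F_v\in\mathcal C(G)$ on $V^V$ with the following properties.*

*(a) $F_v(\mathrm{id})>0$.*

*(b) If $F_v(c)>0$, then there are $g\in\Gamma_v$ and $\theta:V\to Y$ such that $\theta\circ c=b\circ g$ on $N(v)$.*

*Proof.* By Theorem 6, there is a sequence of positive tied pairwise fields whose output laws on $G^v$ converge to the uniform law on $b\Gamma_v$. Take one of them, with node potential $a$ and readout $\rho$. If necessary, extend $a$ positively to the feature $x_v$. Let $\mu$ be the law of this field on the unmarked graph $G$.

Give each node $u$ a label $(c_u,\theta_u)\in V\times Y^V$. For $u\in\Gamma v$, put

$$H_u=\frac{a(\mathsf{root},\xi_u)}{a(x_u,\xi_u)}\prod_{t\in N(u)}\mathbf 1[\theta_u(c_t)=\rho(\xi_t)].$$

For all other nodes put $H_u=1$. Lemma 13 with $j=1$ shows that $\prod_u\mathbb E_\mu H_u\in\mathcal C(G)$. Writing $Z$ for the partition function, for $u\in\Gamma v$ we have

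$$\mathbb E_\mu H_u=\frac{Z(G^u)}{Z(G)}\ \Pr_{G^u}\big[\theta_u\circ c=\rho\circ\xi\text{ on }N(u)\big].$$

The ratio of partition functions is a positive constant independent of the labels, so we may divide it out.

The automorphisms $g\in\Gamma$ with $g(u)=v$ are exactly the isomorphisms $G^u\to G^v$. Along our sequence, the output law on $G^u$ therefore converges to the law of $b\circ g$, with $g$ uniform among them. Taking the limit and summing out all the $\theta_u$ shows that $\mathcal C(G)$ contains

$$F_v(c)=\prod_{u\in\Gamma v}\ \sum_{\theta:V\to Y}\ \Pr_{g:\,g(u)=v}\big[\theta\circ c=b\circ g\text{ on }N(u)\big].$$

For $c=\mathrm{id}$, the choice $\theta=b\circ g$ makes each factor positive. This proves (a). The factor for $u=v$ gives (b). $\square$

### D.4 ATTAINING THE FULLY FOLDED GRAPH

Choose $r\in\mathcal M(G)$ whose image is as small as possible. Every self-map of a finite set has an idempotent power, so we may assume $r\circ r=r$. We call such an $r$ a *complete folding* and write $K=r(V)$. Then $r$ is the identity on $K$. Moreover,

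$$\text{every }\varphi\in\mathcal M(G)\text{ is injective on }K, \tag{3}$$

since otherwise $\varphi\circ r$ would have a smaller image.

**Proposition 16.** *Every complete folding $r$, regarded as a labeling $V\to K$, is attainable.*

*Proof.* We use induction on $|\Gamma|$, over all graphs with features. Let $V_0$ be the set of nodes fixed by all of $\Gamma$. Since $r$ preserves orbits, $V_0\subseteq K$.

**Step 1: local constraints.** For $v\in K\setminus V_0$ we have $|\Gamma_v|<|\Gamma|$. By induction, a complete folding $r_v$ of $G^v$ is attainable on $G^v$. Let $F_v$ be given by Lemma 15 with $b=r_v$, and put

$$F=\prod_{v\in K\setminus V_0}F_v.$$

When $\Gamma$ is trivial this product is empty, so the argument also covers the base case.

We have $F(\mathrm{id})>0$, and therefore $F(r)>0$ by (2). Multiply $F(c)$ by the invariant pairwise weight

$$\prod_{u\in V}\mathbf 1[c_u\in K\cap\Gamma u]\ \prod_{ut\in E}\mathbf 1[c_uc_t\in E].$$

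The product is still positive at $r$. By Lemma 14, its support contains an attainable labeling $c$.

The restriction $\sigma=c|_K$ maps $K$ to $K$ and has three properties:

1. It sends edges to edges.
2. It keeps every node in its $\Gamma$-orbit.
3. It is injective on $K\cap N(v)$ for every $v\in K\setminus V_0$.

The first two are imposed by the indicators. For the third, Lemma 15(b) gives $\theta\circ c=r_v\circ g$ on $N(v)$. The map $r_v\circ g$ lies in $\mathcal M(G)$, so it is injective on $K$ by (3).

**Step 2: $\sigma$ is a permutation.** Properties 1–3 are preserved by composition. Here we use that, by property 2, nodes outside $V_0$ stay outside $V_0$. Let $e$ be an idempotent power of $\sigma$, and put $K'=e(K)$. Then $e$ is the identity on $K'$, and $V_0\subseteq K'$. We must show that $K'=K$.

No edge joins a node $v\in K'\setminus V_0$ to a node $t\in K\setminus K'$. Otherwise $t$ and $e(t)$ would be distinct neighbors of $v=e(v)$ in $K$ with the same image under $e$, contrary to property 3.

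Suppose that $u\in K\setminus K'$, and put $u'=e(u)\in K'\setminus V_0$. By the previous paragraph, $u$ and $u'$ lie in different components of the subgraph induced by $K\setminus V_0$. They also lie in different components $D$ and $D'$ of $G-V_0$. Indeed, $r$ would send a path between them in $G-V_0$ to a walk between them in $K\setminus V_0$.

By property 2, some $g\in\Gamma$ sends $u$ to $u'$. It permutes the components of $G-V_0$, so $g(D)=D'$. Define $\iota$ to be $g$ on $D$, $g^{-1}$ on $D'$, and the identity elsewhere. Every edge leaving $D$ or $D'$ ends in $V_0$, which $g$ fixes pointwise. Hence $\iota$ is an automorphism, and it is a reflection with $L=D$ and $R=D'$. Its folds identify the distinct nodes $u,u'\in K$, contradicting (3). Thus $K'=K$, and $\sigma$ is a permutation.

**Step 3: recovering $r$.** Apply (2) to the uniform law on $c\Gamma$. This gives $c\circ r\in c\Gamma$, so $c\circ r=\sigma\circ r$ is attainable. Applying the readout $\sigma^{-1}$ shows that $r$ is attainable. $\square$

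### D.5 PROOF OF THEOREM 9

Necessity follows from (2), applied to the uniform law on $c\Gamma$.

Conversely, suppose $c\circ f\in c\Gamma$ for every fold $f$. For $g\in\Gamma$, the map $g\circ f\circ g^{-1}$ is a fold, so

$$c\circ g\circ f=c\circ(g\circ f\circ g^{-1})\circ g\in c\Gamma.$$

Thus $c\Gamma$ is closed under composition on the right with $\mathcal M(G)$. In particular, $c\circ r\in c\Gamma$ for a complete folding $r$.

By Proposition 16, the law of $r\circ g$ for uniform $g\in\Gamma$ is representable. Applying the readout $c$ gives $c\circ r\circ g$, which is uniform on $c\Gamma$. $\square$

### D.6 PROOF OF THEOREM 10

**1→2.** The distribution in statement 2 is invariant.

**2→3.** Suppose there is a reflection, and let $c$ be the indicator of a node in $R$. Then $c$ has positive probability. The labeling $c\circ f_L$ is identically zero and has probability zero. This contradicts (2).

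**3→1.** Without reflections, Theorem 9 shows that $\mathrm{id}:V\to V$ is attainable. Hence the law of a uniform $g\in\Gamma$, with node $v$ holding $g(v)$, is representable.

Let $\nu$ be an invariant distribution on $Y^V$. Give each node a further coordinate $\theta_v\in Y^V$, with weight

$$\prod_v\nu(\theta_v)^{1/n}\prod_{uv\in E}\mathbf 1[\theta_u=\theta_v].$$

By connectivity, all nodes hold the same $\theta$. It has law $\nu$ and is independent of $g$. Read out $\theta_v(g(v))$ at node $v$. The output is $\theta\circ g$, which has law $\nu$ by invariance. $\square$

## E PROOF W.R.T. PHANTOM NODES AND EDGES

*Proof of Corollary 11.* (a) Take an invariant field on the augmented graph. Phantom nodes are pairwise nonadjacent, so each can be summed out separately. All cliques containing the phantom node of $C$ lie within $C$ together with that node. Summing it out therefore leaves a potential on $C$. Every automorphism of $G$ extends to the augmented graph, so the resulting field on $G$ is invariant. Now pass to limits.

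(b) Since the new edges are tagged, the automorphism group is unchanged. A reflection of the augmented graph would also be a reflection of $G$. By connectivity, some $u\in L$ has a $G$-neighbor in $B$. That node is also adjacent to $\iota(u)$, so $u$ and $\iota(u)$ are at distance two in $G$. A phantom edge then joins $L$ to $R$, a contradiction. The augmented graph has no reflection, and Theorem 10 applies. $\square$
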